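# Wasserstein Variance Minimization Revisited: A Short Proof by Lower Semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct causes of an outcome can be detected by asking whether its regression residuals can be made to have the same law in several environments. Martinet, Strzalkowski and Engelhardt (2022) built a test on this idea, *Wasserstein variance minimization* (WVM), and proved that it is consistent and has the correct asymptotic level. Their proof depends on quantitative, uniform control of a kernel quantile density estimator. We show that no such control is needed. The critical value is lower semicontinuous under weak convergence of the quantile density, and weak convergence of the estimator follows from one integration by parts. This gives a short proof under weaker assumptions. We also prove their finite-sample uniform bound without duality or chaining, and remove a logarithmic factor from it. Only textbook results are used without proof.

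## 1 INTRODUCTION

A causal mechanism is unaffected by interventions elsewhere in a system, so data from several environments carry information about causes. Invariant causal prediction (Peters et al., 2016) extracts this information with one test for every subset of the predictors. Martinet et al. (2022), henceforth MSE, need only one test per predictor. Their statistic is the smallest Wasserstein variance of the residuals that can be reached without that predictor. This variance is the value of the barycenter problem of Agueh and Carlier (2011). Its minimization was studied earlier, for deformation models, by del Barrio et al. (2019).

The main theorem of MSE states that the test is consistent and has asymptotic level $\alpha$ (their Theorem 2, and in general form their Theorem 4). The difficulty is that the threshold is estimated from the residuals of a fitted function, which need not converge. MSE prove a high-probability bound for the kernel quantile density estimator, apply it on a net of a Sobolev ball, and compare nearby quantile densities by Fourier analysis. They also use a uniform bound obtained by duality and chaining (their Theorem 1), and a limit theorem of del Barrio et al. (2005). We know of no other proof.

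In this work, we use the fact that the level of a test depends only on a *lower* bound for its threshold. The threshold is a quantile of a random weighted squared $L^2$ norm, and such norms are weakly lower semicontinuous, a familiar tool in the calculus of variations. Weak convergence of the estimator therefore suffices. The estimator bounds, entropy estimates and Fourier analysis all disappear, and the law of large numbers replaces the uniform bound. We keep four ideas from MSE: comparison with an invariant function of smallest critical value, rotation of the Brownian bridges, Markov's inequality for the threshold under the alternative, and the deduction of Theorem 3.

The remaining ingredients also have precedents. Limit theorems in $L^2$ for the quantile process are due to Mason (1984) and del Barrio et al. (2005). We derive the one we need from a moment bound of Bobkov and Ledoux (2019), which we reprove, with a worse constant, through the one-dimensional case of an inequality of Peyre (2018). For the uniform bound, we write monotone functions as mixtures of steps, as is done for spectral risk measures (Kusuoka, 2001; Acerbi, 2002). We then combine the formula of Rockafellar and Uryasev (2000) with Rademacher contraction, as Lee et al. (2020) do for risk-sensitive learning. The concentration step follows Kontorovich (2014).

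Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. Appendix A proves the uniform bound. Appendix B proves the main theorem and does not use Appendix A.

## 2 BACKGROUND

In each environment $e\in[E]$, with $E\ge2$, we observe $n_e$ i.i.d. copies $(x_i^e,y_i^e)$ of $(X^e,Y^e)\in\mathbb R^p\times\mathbb R$. Let $n=\sum_e n_e$. For a regression function $f$, let $Q_f^e$ be the quantile function of the residual $Y^e-f(X^e)$, and $\hat Q_f^e$ its empirical version. As in MSE, residuals are square integrable, and suprema and minimizers are taken to be measurable. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$.

**Wasserstein Variance.** Fix positive weights $w_e$ that sum to one. The Wasserstein variance of laws $\nu_1,\dots,\nu_E$ is $\inf_\nu\sum_e w_eW_2^2(\nu_e,\nu)$. On the line, $W_2$ is the $L^2$ distance between quantile functions. So the variance of laws with quantile functions $Q=(Q^e)_e$ equals
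$$
V(Q)\doteq\sum_e w_e\|Q^e\|^2-\Big\|\sum_e w_eQ^e\Big\|^2=\sum_{e<e'}w_ew_{e'}\|Q^e-Q^{e'}\|^2. \tag{1}
$$
Thus $\sqrt V$ is a seminorm on $L^2(0,1)^E$, bounded by $\max_e\|Q^e\|$. Also, moving a random variable by at most $\varepsilon$ moves its quantiles by at most $\varepsilon$. Hence
$$
\big|\sqrt{V(P)}-\sqrt{V(Q)}\big|\le\max_e\|P^e-Q^e\|,\qquad \|Q_f^e-Q_g^e\|\vee\|\hat Q_f^e-\hat Q_g^e\|\le\|f-g\|_\infty. \tag{2}
$$

**The WVM Test.** Given a class $\mathcal F'$, we test $H_0:\inf_{f\in\mathcal F'}V(Q_f)=0$ against its negation $H_1$. To test whether predictor $k$ is a cause, one takes $\mathcal F'=\mathcal F_{-k}$, the functions in a model class $\mathcal F$ that do not depend on coordinate $k$. Put $D(f)\doteq\max_{e,e'}\|Q_f^e-Q_f^{e'}\|^2$, which is continuous for $\|\cdot\|_\infty$ by (2). By (1), for any weights, $H_0$ holds exactly when $\inf_{\mathcal F'}D=0$.

Let $\mathcal F'_n\subseteq\mathcal F'$ be increasing classes whose union is dense in $\mathcal F'$ for $\|\cdot\|_\infty$. The choice $\mathcal F'_n=\mathcal F'$ is allowed. The statistic is
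$$
\hat\Gamma_n\doteq\min_{f\in\mathcal F'_n}V(\hat Q_f),\qquad\text{with minimizer }\hat f_n.
$$

**Additional Notation.** Fix $\alpha\in(0,1)$ and independent Brownian bridges $B_1,B_2,\dots$. For a function $q$ on $(0,1)$, set
$$
J(q)\doteq\int_0^1t(1-t)q^2(t)\,dt,\qquad T(q)\doteq\sum_{j=1}^{E-1}\|qB_j\|^2,\qquad c(q)\doteq\inf\{x:\mathbb P(T(q)>x)\le\alpha\}.
$$
So $\mathbb ET(q)=(E-1)J(q)$, and $c(q)$ is the $(1-\alpha)$-quantile of $T(q)$ with $q$ held fixed. The Rademacher complexity of a class $\mathcal G$ in environment $e$ is $\mathcal R_{n_e}(\mathcal G)\doteq\mathbb E\sup_{g\in\mathcal G}n_e^{-1}\sum_i\xi_ig(x_i^e)$, where the $\xi_i$ are independent uniform signs. The letter $C$ denotes universal constants.

## 3 THEORETICAL ANALYSIS

We number the theorems as in MSE, beginning with the finite-sample bound. It allows arbitrary weights and dependence between environments.

**Theorem 1** (Uniform bound). *Let $\delta\in(0,1)$ and $L=\log(4n/\delta)$. Suppose that each $Z_e\doteq\sup_{g\in\mathcal G}|Y^e-g(X^e)|$ is sub-Gaussian, and choose $\sigma>0$ with $\mathbb E\exp(Z_e^2/\sigma^2)\le2$ for all $e$. With probability at least $1-\delta$,*
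$$
\sup_{g\in\mathcal G}|V(\hat Q_g)-V(Q_g)|\le C\sum_e w_e\Big(\frac{\sigma^2L}{\sqrt{n_e}}+\sigma\sqrt L\,\mathcal R_{n_e}(\mathcal G)\Big)+\frac{\sigma^2}n .
$$
*If $Z_e\le M$ almost surely for all $e$, the right side can be replaced by*
$$
C\sum_e w_e\Big(M^2\sqrt{\frac{\log(4E/\delta)}{n_e}}+M\,\mathcal R_{n_e}(\mathcal G)\Big).
$$
*The same bounds hold for $|\inf_{\mathcal G}V(\hat Q_g)-\inf_{\mathcal G}V(Q_g)|$.*

This implies Theorem 1 of MSE, where the Rademacher term carries an additional factor $1+\log n_e$.

**Setting the Thresholds.** For the asymptotic results we take $w_e=n_e/n$. The threshold is based on the following limit.

**Proposition 1.** *Suppose that the samples are independent and that $Q_f^1=\dots=Q_f^E$. If this common function has a continuous derivative $q_f$ on $(0,1)$ with $J(q_f)<\infty$, then $nV(\hat Q_f)\to T(q_f)$ in distribution as $\min_en_e\to\infty$.*

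Let $K$ be a bounded kernel supported on $[-1,1]$ with $\int K=1$. Put $K_h=h^{-1}K(\cdot/h)$ and $h_e=\beta n_e^{-1/3}$ for a fixed $\beta>0$. The estimator and threshold of MSE are
$$
\hat q_n^e(t)\doteq\int_{(0,1)}K_{h_e}(t-u)\,d\hat Q^e_{\hat f_n}(u),\qquad \hat q_n\doteq\sum_ew_e\hat q_n^e,\qquad \hat t_\alpha\doteq\frac{c(\hat q_n)}n. \tag{3}
$$
The measure $d\hat Q^e_{\hat f_n}$ places the gap between the $i$th and $(i+1)$th ordered residuals at the point $i/n_e$.

**Assumption 1** (Regularity).

1. *The samples are independent, $n_e\ge\lambda n$ for a fixed $\lambda>0$, the $X^e$ lie in a compact set $\mathcal X$, and $\mathbb E|Y^e|^3<\infty$.*
2. *For each $\delta\in(0,1)$, there is a $\|\cdot\|_\infty$-compact set $\mathcal G^\delta\subseteq\overline{\mathcal F'}$ of continuous functions on $\mathcal X$ such that $\mathbb P(\hat f_n\in\mathcal G^\delta)\ge1-\delta$ for all large $n$.*
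3. *For each $f$ in $\mathcal G_0^\delta\doteq\{f\in\mathcal G^\delta:D(f)=0\}$, the derivative $q_f$ exists and is continuous, $0<J(q_f)<\infty$, and $\inf_{g\in\mathcal F'_n}\|f-g\|_\infty=o(n^{-1/2})$.*

These conditions follow from those of MSE, listed in their Assumption 4:

- Their conditions (1)–(3) give item 1, since they take $Y^e$ sub-Gaussian.
- Their condition (4) places $\hat f_n$, with probability at least $1-\delta$, in a ball $\mathcal B$ of $W^{d,2}(\mathcal X)$, where $d>p/2$ and $\mathcal X$ has smooth boundary. Such a ball is relatively compact for $\|\cdot\|_\infty$ by the Rellich–Kondrachov theorem. So item 2 holds with $\mathcal G^\delta=\overline{\mathcal F'\cap\mathcal B}$.
- Their condition (5) gives the approximation rate in item 3. Their condition (6) includes that $q_f$ is positive and differentiable with $J(q_f)<\infty$.

Their other tail conditions and their uniformity conditions (6a)–(6c) are not needed. The main theorem below therefore contains Theorems 2 and 4 of MSE.

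**Theorem 2** (Asymptotic guarantees). *Under Assumption 1,*
$$
\limsup_{n\to\infty}\mathbb P(\hat\Gamma_n>\hat t_\alpha)\le\alpha\ \text{ under }H_0,\qquad \lim_{n\to\infty}\mathbb P(\hat\Gamma_n>\hat t_\alpha)=1\ \text{ under }H_1.
$$

**Multiple Testing Correction.** Suppose that $f^*\in\mathcal F$ has the same residual law in every environment, and that the direct causes $S^*$ are the coordinates on which it depends. That is, $f^*\in\mathcal F_{-k}$ for $k\notin S^*$, and $f^*\notin\overline{\mathcal F_{-k}}$ for $k\in S^*$. Let $\hat S$ be the set of $k$ for which the test with $\mathcal F'_n=\mathcal F'=\mathcal F_{-k}$ rejects.

**Theorem 3** (Recovery without correction). *Suppose that Assumption 1 holds for each $\mathcal F_{-k}$, and that $f^*$ is the only zero of $D$ in $\overline{\mathcal F}$. Then $H_1$ holds for $\mathcal F_{-k}$ exactly when $k\in S^*$, and $\liminf_n\mathbb P(\hat S=S^*)\ge1-\alpha$.*

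## 4 DISCUSSION

The validity of WVM rests on compactness of the set of fitted functions, whatever its entropy. Smoothness of the residual laws matters only at invariant functions, and plays no role under the alternative.

Our argument gives no convergence rate for $\hat q_n$, so the estimator bounds of MSE keep their independent interest. Like theirs, our asymptotic result excludes Gaussian residuals, for which $J=\infty$. Finally, our proof of Theorem 1 uses the order of the real line, whereas MSE note that their dual approach can be adapted to vector-valued targets.

## A PROOF OF THEOREM 1

### A.1 First Steps

A deterministic inequality reduces the problem to the absolute loss.

**Lemma 1.** *If $P^e,Q^e:(0,1)\to[-M,M]$ are nondecreasing, then*
$$
|V(P)-V(Q)|\le4M\sum_ew_eS_e,\qquad S_e\doteq\sup_{|t|\le M}\Big|\int_0^1|P^e-t|-\int_0^1|Q^e-t|\Big|.
$$

*Proof.* For $u\in[0,1]$, let $s_u$ equal $-1$ on $(0,u]$ and $+1$ on $(u,1)$. Every nondecreasing $H:(0,1)\to[-M,M]$ satisfies
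$$
\langle H,s_u\rangle=\min_{|t|\le M}\Big\{\int_0^1|H-t|+(1-2u)t\Big\}.
$$
Indeed $(H-t)s_u\le|H-t|$, with equality when $t$ separates the values of $H$ on the two sides of $u$. Consequently $|\langle P^e-Q^e,s_u\rangle|\le S_e$.

Any such $H$ equals $\frac12\int_{-M}^M(2\cdot\mathbf 1\{H>y\}-1)\,dy$, and each integrand is almost everywhere equal to some $s_u$. Hence $|\langle P^e-Q^e,H\rangle|\le MS_e$. Now let $\bar P=\sum_ew_eP^e$ and $\bar Q=\sum_ew_eQ^e$, and apply this bound four times in
$$
V(P)-V(Q)=\sum_ew_e\langle P^e-Q^e,\;P^e+Q^e-\bar P-\bar Q\rangle.\qquad\square
$$

Let $\tau$ be the projection of $\mathbb R$ onto $[-M,M]$, and put $\psi_{g,t}(x,y)=|\tau(y-g(x))-t|$. Lemma 1 gives
$$
\sup_{g}|V(\tau\circ\hat Q_g)-V(\tau\circ Q_g)|\le4M\sum_ew_e\max(S_e^+,S_e^-), \tag{4}
$$
where
$$
S_e^\pm\doteq\sup_{g\in\mathcal G,\,|t|\le M}\pm\Big(\frac1{n_e}\sum_i\psi_{g,t}(x_i^e,y_i^e)-\mathbb E\psi_{g,t}(X^e,Y^e)\Big).
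$$

### A.2 Bounding the Expectations

By symmetrization, $\mathbb ES_e^\pm$ is at most twice the Rademacher complexity of $\{\psi_{g,t}\}$. By contraction, applying a 1-Lipschitz map to each coordinate does not increase a Rademacher average (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). We use contraction for $|\cdot|$ and then for $a\mapsto\tau(y_i^e-a)$:
$$
\mathbb ES_e^\pm\le2\,\mathbb E\sup_{g,t}\frac1{n_e}\sum_i\xi_i\big(\tau(y_i^e-g(x_i^e))-t\big)\le2\mathcal R_{n_e}(\mathcal G)+\frac{2M}{\sqrt{n_e}}. \tag{5}
$$

### A.3 Concentration Bounds

Let $Z_{e,i}$ be the value of $Z_e$ at observation $i$. Replacing that observation by an independent copy changes $S_e^\pm$ by at most $(Z_{e,i}+Z_{e,i}')/n_e$. The Doob martingale differences $d_i$ of $S_e^\pm$ therefore satisfy $n_e|d_i|\le Z_{e,i}+\mathbb EZ_e$. By Jensen's inequality, $\mathbb E[\exp(n_e^2d_i^2/4\sigma^2)\mid\text{past}]\le2$.

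A centered variable $W$ with $\mathbb E\exp(W^2/a^2)\le2$ satisfies $\mathbb E\exp(\theta W)\le\exp(C\theta^2a^2)$ for all real $\theta$ (Vershynin, 2018, Proposition 2.5.2). Applying this conditionally to each $d_i$ yields $\mathbb E\exp(\theta(S_e^\pm-\mathbb ES_e^\pm))\le\exp(C\theta^2\sigma^2/n_e)$. By Chernoff's bound and a union bound, with probability at least $1-\delta/2$,
$$
S_e^\pm\le\mathbb ES_e^\pm+C\sigma\sqrt{\log(4E/\delta)/n_e}\qquad\text{for all $e$ and both signs.} \tag{6}
$$

### A.4 Conclusion

If $Z_e\le M$, the projection has no effect. Then (4)–(6) with $\sigma=2M$ give the second bound.

In general, take $M=\sigma\sqrt{2L}$. The probability that some $Z_{e,i}$ exceeds $M$ is at most $2n\exp(-2L)\le\delta/2$. Outside this event, $\tau\circ\hat Q_g=\hat Q_g$ for all $g$. For the population quantiles, $\|\tau\circ Q_g^e\|\le\|Q_g^e\|\le\sigma$ and
$$
\|Q_g^e-\tau\circ Q_g^e\|^2\le\mathbb E(Z_e-M)_+^2\le\sigma^2\,\mathbb E\exp\frac{Z_e^2-M^2}{\sigma^2}\le2\sigma^2\exp(-2L).
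$$
So (2) gives $|V(Q_g)-V(\tau\circ Q_g)|\le2\sqrt2\,\sigma^2\exp(-L)\le\sigma^2/n$. With (4)–(6) and $E\le n$, this proves the first bound. The last assertion holds because two infima differ by at most the supremum of the absolute differences. $\square$

## B PROOFS OF PROPOSITION 1, THEOREM 2 AND THEOREM 3

### B.1 Proof of Proposition 1

Let $U_m$ and $F_m$ be the empirical quantile and distribution functions of $m$ independent uniform variables on $(0,1)$. Thus $U_m(t)\le s$ if and only if $t\le F_m(s)$.

**Lemma 2.** *If $R\in L^2(0,1)$ is nondecreasing and continuously differentiable, then $m\,\mathbb E\|R\circ U_m-R\|^2\le4J(R')$.*

*Proof.* Put $\Delta=|R\circ U_m-R|\in L^2$, and let $I_t$ be the open interval with endpoints $t$ and $U_m(t)$. For $s\in I_t$, monotonicity places $U_m(t)$ between $s$ and $U_m(s)$. Hence
$$
\Delta(t)^2=2\int_{I_t}|R(U_m(t))-R(s)|\,R'(s)\,ds\le2\int_{I_t}\Delta(s)R'(s)\,ds.
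$$
Moreover, $s\in I_t$ forces $t$ to lie between $s$ and $F_m(s)$. Integrating in $t$ gives $\|\Delta\|^2\le2\int\Delta R'\,|F_m-\mathrm{id}|$. By Cauchy–Schwarz, $\|\Delta\|\le2\|R'\cdot(F_m-\mathrm{id})\|$. Square this and use $\mathbb E(F_m(s)-s)^2=s(1-s)/m$. $\square$

Write $Q$ for the common quantile function and $q=Q'$. We claim that $\sqrt m(Q\circ U_m-Q)\to qB_1$ in distribution in $L^2$. Take continuous cutoffs $0\le\chi_k\uparrow1$ with compact support in $(0,1)$, and let $Q_k(t)=\int_0^t\chi_kq$.

The uniform quantile process $\sqrt m(U_m-\mathrm{id})$ converges in distribution to $B_1$ for the supremum norm (Shorack and Wellner, 1986, Chapter 3). Since $\chi_kq$ is uniformly continuous, the mean value theorem gives $\sqrt m(Q_k\circ U_m-Q_k)\to\chi_kqB_1$ for each $k$. By Lemma 2 with $R=Q-Q_k$, replacing $Q_k$ by $Q$ causes a mean squared $L^2$ error of at most $4J((1-\chi_k)q)$, uniformly in $m$. The corresponding error in the limit is $J((1-\chi_k)q)$. Both vanish as $k\to\infty$, which proves the claim (Billingsley, 1999, Theorem 3.2).

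Now $\hat Q_f^e$ has the law of $Q\circ U_{n_e}$. By independence, the processes $v_e=\sqrt{n_e}(\hat Q_f^e-Q)$ converge jointly to $(qB_e)_{e\le E}$. By (1),
$$
nV(\hat Q_f)=\sum_e\|v_e\|^2-\Big\|\sum_e\sqrt{w_e}\,v_e\Big\|^2.
$$
Along any subsequence where $(\sqrt{w_e})_e$ converges to a unit vector $a$, the limit in distribution is $\sum_e\|qB_e\|^2-\|q\sum_ea_eB_e\|^2$. The law of $(B_1,\dots,B_E)$ is rotation invariant, so we may take $a=(0,\dots,0,1)$, which gives $T(q)$. Every subsequence has a further subsequence of this kind, so the whole sequence converges. $\square$

### B.2 Lower Semicontinuity of the Critical Value

**Lemma 3.** *Suppose that $J(q_n)$ and $J(q)$ are finite, and that $\int\varphi q_n\to\int\varphi q$ for all $\varphi\in C_c^\infty(0,1)$. Then $\liminf_nc(q_n)\ge c(q)$.*

*Proof.* Fix continuous paths of the bridges for which $T(q)<\infty$. Put $\rho=\sum_{j<E}B_j^2$, and let $O$ be the open set $\{\rho>0\}$. For $\varphi\in C_c^\infty(O)$,
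$$
T(q_n)=\int\rho q_n^2\ \ge\ 2\int\varphi q_n-\int_O\frac{\varphi^2}\rho\ \longrightarrow\ T(q)-\int_O\Big(\sqrt\rho\,q-\frac\varphi{\sqrt\rho}\Big)^2.
$$
The functions $\varphi/\sqrt\rho$ are dense in $L^2(O)$. Hence $\liminf_nT(q_n)\ge T(q)$ almost surely. For $x<c(q)$, Fatou's lemma then gives $\liminf_n\mathbb P(T(q_n)>x)\ge\mathbb P(T(q)>x)>\alpha$. So $c(q_n)\ge x$ for all large $n$. $\square$

### B.3 Proof of Theorem 2

**First Steps.** Fix $\delta\in(0,1)$, and write $\mathcal G=\mathcal G^\delta$ and $\mathcal G_0=\mathcal G_0^\delta$. Realize each sample as an initial segment of an infinite i.i.d. sequence. For fixed $f$, almost surely, $\hat Q_f^e\to Q_f^e$ almost everywhere by the Glivenko–Cantelli theorem, and $\|\hat Q_f^e\|\to\|Q_f^e\|$ by the strong law. Together these give convergence in $L^2$.

Apply this to a countable dense subset of $\mathcal G$. By (2) and compactness, the following holds almost surely:

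> $(\ast)$ Every subsequence with $\hat f_n\in\mathcal G$ has a further subsequence along which $\hat f_n\to f\in\mathcal G$ and $\hat Q^e_{\hat f_n}\to Q_f^e$ in $L^2$ for all $e$. Along it, $\liminf\hat\Gamma_n\ge\lambda^2D(f)$ by (1).

We will also use that $\limsup_n\mathbb P(A_n)\le\mathbb P(A_n\text{ infinitely often})$ for any events $A_n$.

**Under $H_0$.** Choose $g_j\in\bigcup_n\mathcal F'_n$ with $D(g_j)\to0$. Almost surely, $\limsup_n\hat\Gamma_n\le\limsup_nV(\hat Q_{g_j})\le D(g_j)$ for every $j$. So $\hat\Gamma_n\to0$, and every limit $f$ in $(\ast)$ lies in $\mathcal G_0$. Since $\hat f_n\in\mathcal G$ infinitely often with probability at least $1-\delta$, the compact set $\mathcal G_0$ is nonempty.

For $\varphi\in C_c^\infty(0,1)$, the quantity $\int\varphi q_f=-\int\varphi'Q_f^1$ is continuous in $f\in\mathcal G_0$ by (2). By Lemma 3, $f\mapsto c(q_f)$ is lower semicontinuous on $\mathcal G_0$. It therefore attains its minimum $c_0$ at some $f_0$.

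We first bound the threshold from below. Let $\varphi_h(u)=\int K(v)\varphi(u+hv)\,dv$. For small $h$ this function has compact support in $(0,1)$, and $\varphi_h'\to\varphi'$ uniformly as $h\to0$. Along the further subsequence in $(\ast)$, definition (3) and integration by parts give
$$
\int\varphi\,\hat q_n^e=\int\varphi_{h_e}\,d\hat Q^e_{\hat f_n}=-\int\varphi_{h_e}'\,\hat Q^e_{\hat f_n}\ \longrightarrow\ -\int\varphi'Q_f^e=\int\varphi\,q_f.
$$
The average $\hat q_n$ has the same limit, so Lemma 3 yields $\liminf c(\hat q_n)\ge c(q_f)\ge c_0$ along this subsequence. Thus, for $x<c_0$, almost surely only finitely many $n$ satisfy both $\hat f_n\in\mathcal G$ and $c(\hat q_n)\le x$. Hence
$$
\limsup_n\mathbb P(n\hat t_\alpha\le x)\le\delta\qquad\text{for all }x<c_0. \tag{7}
$$

We next bound the statistic from above. By (2) and item 3 of Assumption 1, $(n\hat\Gamma_n)^{1/2}\le(nV(\hat Q_{f_0}))^{1/2}+o(1)$. Proposition 1 and (7) now give
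$$
\limsup_n\mathbb P(\hat\Gamma_n>\hat t_\alpha)\le\delta+\mathbb P(T(q_{f_0})\ge x)\qquad\text{for all }x<c_0.
$$
The variable $T(q_{f_0})$ is the squared norm of a nonzero centered Gaussian element of a Hilbert space. It is thus a positive multiple of a $\chi_1^2$ variable plus an independent term, and has no atoms. Letting $x\uparrow c_0$ gives the bound $\delta+\alpha$, and $\delta$ was arbitrary.

**Under $H_1$.** Put $\gamma=\frac12\lambda^2\inf_{\mathcal F'}D>0$. By continuity, $\lambda^2D\ge2\gamma$ on $\mathcal G$. So $(\ast)$ gives $\limsup_n\mathbb P(\hat\Gamma_n\le\gamma)\le\delta$.

Let $r_e$ be the range of the fitted residuals in environment $e$, which is the total mass of $d\hat Q^e_{\hat f_n}$. By Markov's inequality and the triangle inequality in (3),
$$
\hat t_\alpha\le\frac{E-1}{\alpha n}\|\hat q_n\|^2\le\frac{E-1}{\alpha n}\Big(\int K^2\Big)\max_e\frac{r_e^2}{h_e}.
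$$
When $\hat f_n\in\mathcal G$, we have $r_e\le2\max_i|y_i^e|+2\sup_{g\in\mathcal G}\|g\|_\infty$. This bound is $o_{\mathbb P}(n^{1/3})$, because the finite third moment gives $n\,\mathbb P(|Y^e|>\varepsilon n^{1/3})\to0$ for every $\varepsilon>0$. Since $nh_e\ge\beta n^{2/3}$, we obtain $\limsup_n\mathbb P(\hat t_\alpha>\gamma)\le\delta$. The test therefore rejects with asymptotic probability at least $1-2\delta$, and $\delta$ was arbitrary. $\square$

### B.4 Proof of Theorem 3

Let $k\in S^*$. If $H_0$ held for $\mathcal F_{-k}$, then $\mathcal G_0\subseteq\overline{\mathcal F_{-k}}$ would be nonempty by Section B.3. By uniqueness it would contain $f^*$, a contradiction. So $H_1$ holds, and $\mathbb P(k\in\hat S)\to1$ by Theorem 2.

Let $k\notin S^*$. Then $H_0$ holds, $\mathcal G_0=\{f^*\}$, and the statistic is at most $V(\hat Q_{f^*})$. Apply (7) to each such $k$, and Proposition 1 to this common upper bound. For $x<c(q_{f^*})$ we get
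$$
\limsup_n\mathbb P(\hat S\not\subseteq S^*)\le p\delta+\mathbb P(T(q_{f^*})\ge x).
$$
The right side tends to $\alpha$ as $x\uparrow c(q_{f^*})$ and $\delta\downarrow0$. $\square$
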